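# On Profile Likelihood in the Neyman–Scott Mixture Model

Claude

*Autonomous unpublished manuscript*

We determine when the profile likelihood for the error variance in the normal Neyman–Scott mixture model has the quadratic expansion of Murphy and Van der Vaart. We assume a local lower bound on the mixing distribution, which holds, for instance, for every nondegenerate unimodal law on the line. The expansion, the efficiency of the maximum likelihood estimator and the chi-squared limit of the likelihood ratio statistic are then each equivalent to the condition that the $l$th heaviest unit cube has probability $o(l^{-2})$. For mixing densities with power tails we derive a corrected expansion and identify the constant in its additional term. At the Cauchy distribution the profile likelihood has the right curvature but the wrong center, and the likelihood ratio statistic is asymptotically noncentral chi-squared.

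KEY WORDS: Incidental parameters, Kiefer–Wolfowitz estimator, least favorable submodel, heavy tails, semiparametric mixture.

## 1. INTRODUCTION

A log likelihood that looks like a parabola is read in two ways. The position of its top is the estimate, and its curvature is the precision. Murphy and Van der Vaart (2000) justified this reading for the profile likelihood $\mathrm{pl}_n(\theta)=\sup_\eta \mathrm l_n(\theta,\eta)$ of a semiparametric model. For real $\theta$ their conclusion is that, for every random sequence $\tilde\theta_n\xrightarrow{P}\theta_0$,

$$\log \mathrm{pl}_n(\tilde\theta_n)=\log \mathrm{pl}_n(\theta_0)+(\tilde\theta_n-\theta_0)\,n\mathbb P_n\tilde\ell_0-\tfrac12 n\tilde I_0(\tilde\theta_n-\theta_0)^2+o_P\big(\sqrt n|\tilde\theta_n-\theta_0|+1\big)^2. \tag{1.1}$$

Here $\mathbb P_n$ is the empirical measure, $\tilde\ell_0$ the efficient score and $\tilde I_0$ its variance. Their proof needs approximately least favorable submodels, a no-bias condition and empirical process conditions. They name mixture models as the hardest remaining case.

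In this paper we ask how far (1.1) extends in the classical example of a mixture model, and find a sharp boundary.

**Example: The Neyman–Scott model.** Let $Z_1,\ldots,Z_n$ be an unobserved sample from an unknown distribution $\eta$ on $\mathbb R^d$. Given $Z_i$, we observe $m\ge2$ independent $N(Z_i,m\theta I)$ vectors $Y_{i1},\ldots,Y_{im}$. Put

$$X_i=\frac1m\sum_lY_{il},\qquad S_i=\frac1m\sum_l|Y_{il}-X_i|^2,\qquad r=d(m-1).$$

Then $S_i/\theta$ is $\chi^2_r$-distributed and independent of $X_i$. With $\phi_\theta$ the $N(0,\theta I)$ density, the likelihood for one group is proportional to

$$\theta^{-r/2}e^{-S/(2\theta)}\,(\phi_\theta*\eta)(X).$$

Neyman and Scott (1948) showed that maximizing over the individual $Z_i$ gives an inconsistent estimator of $\theta$. Kiefer and Wolfowitz (1956) restored consistency by maximizing over $\eta$. We write $\hat\theta_n$ for their estimator, and $\bar\theta_n=\sum_iS_i/(nr)$ for the usual unbiased estimator. Set

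$$\tilde\ell_0=\frac{S-r\theta_0}{2\theta_0^2},\qquad \tilde I_0=\frac r{2\theta_0^2}.$$

Efficiency of the Kiefer–Wolfowitz estimator was proved by Van der Vaart (1996) and Murphy and Van der Vaart (1996) for models in which a least favorable submodel is obtained by transforming the latent variable. Franssen, Nguyen and Van der Vaart (2024) use such submodels for a Bayesian counterpart. The variance in the present model has an exact least favorable submodel on one side only.

For known $\theta$, the fitted density $\phi_\theta*\hat\eta$ has been studied under heavy tails by Zhang (2009) and Saha and Guntuboyina (2020). Closest in method is Han, Martínez León and Qian (2026). They compare $\hat\eta$ with local perturbations and obtain, for $d=1$, local squared Hellinger bounds of order $(\log n)^5/n$. We use the same principle of localization. However, we must bound a derivative in $\theta$, and an exact threshold allows no loss of a power of $\log n$.

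Let $Q_j=j+[0,1)^d$ for $j\in\mathbb Z^d$, let $p_j=\eta_0(Q_j)$, and let $p_{(1)}\ge p_{(2)}\ge\cdots$ be these probabilities in decreasing order. Call $\eta_0$ *spread* if, for some $\rho\ge1$ and every $j$, there is a cube $D_j$ of side $1/\rho$, contained in the ball of radius $\rho$ around $j$, such that

$$\eta_0\ge \rho^{-1}p_j\,\mathrm{Leb}\quad\text{on }D_j. \tag{1.2}$$

This is a local condition, and it allows tails of any weight. It holds for compactly supported laws that dominate a multiple of Lebesgue measure on some cube. It also holds for positive densities with a Lipschitz logarithm, and is preserved under finite mixing.

Our main result, Theorem 3.1, is that for spread $\eta_0$ the expansion (1.1) holds if and only if

$$l^2p_{(l)}\to0,\qquad l\to\infty. \tag{1.3}$$

The same condition is necessary and sufficient for the efficiency of $\hat\theta_n$, and for the chi-squared limit of the likelihood ratio statistic.

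We also find what replaces (1.1) beyond this boundary. Suppose that outside a bounded set $\eta_0$ has a density $g$ with

$$|z|^{d+\alpha}g(z)\to c_\infty\in(0,\infty),\qquad |z|\to\infty, \tag{1.4}$$

for some $\alpha>0$. Put $\beta=d/(d+\alpha)$ and $\kappa_n=\kappa\,\theta_0^{-1}(c_\infty\theta_0^{-\alpha/2}n)^\beta$, where $\kappa=\kappa(d,\alpha)>0$ is given in (4.1). Theorem 4.1 shows that, for every $\tilde\theta_n\xrightarrow P\theta_0$,

$$\begin{aligned}\log \mathrm{pl}_n(\tilde\theta_n)={}&\log \mathrm{pl}_n(\theta_0)+(\tilde\theta_n-\theta_0)\big(n\mathbb P_n\tilde\ell_0-\kappa_n\big)-\tfrac12 n\tilde I_0(\tilde\theta_n-\theta_0)^2\\&+o_P\big(\kappa_n|\tilde\theta_n-\theta_0|+n|\tilde\theta_n-\theta_0|^2\big),\end{aligned}\tag{1.5}$$

and that

$$\hat\theta_n=\bar\theta_n-\frac{\kappa_n}{n\tilde I_0}\big(1+o_P(1)\big). \tag{1.6}$$

We note two consequences. The first identifies (1.3), for unimodal laws, with the tail condition of the weak law of large numbers.

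**Corollary 1.1.** *If $\eta_0$ is spread and $t^dP(|Z|>t)\to0$ as $t\to\infty$, then (1.1) holds. If $d=1$ and $\eta_0$ is nondegenerate and unimodal, then (1.1) holds if and only if $tP(|Z|>t)\to0$.*

**Proof.** For some $c>0$ and all large $l$, at least $l$ of the $2l$ heaviest cubes lie outside the ball of radius $cl^{1/d}$. Hence $lp_{(2l)}\le P(|Z|>cl^{1/d})=o(1/l)$.

A nondegenerate unimodal law is spread. Far from the mode, take $D_j$ in the neighboring interval on the side of the mode. For the finitely many other $j$, use one interval on which the density is bounded below. The $p_j$ are eventually monotone in each tail, so (1.3) gives $p_j=o(j^{-2})$, and hence the tail condition. ∎

The second concerns $\Lambda_n=2\log\big(\mathrm{pl}_n(\hat\theta_n)/\mathrm{pl}_n(\theta_0)\big)$. It applies to the multivariate $t$-distribution with $\alpha$ degrees of freedom.

**Corollary 1.2.** *Assume (1.4).*

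*(i) If $\alpha>d$, then $\hat\theta_n$ is efficient and $\Lambda_n\rightsquigarrow\chi^2_1$.*

*(ii) If $\alpha=d$, put $\tau_0^2=2\kappa^2c_\infty\theta_0^{-d/2}/r$ with $\tau_0>0$. Then*

$$(n\tilde I_0)^{1/2}(\hat\theta_n-\theta_0)\rightsquigarrow N(-\tau_0,1),\qquad \Lambda_n\rightsquigarrow\chi^2_1(\tau_0^2).$$

*Nevertheless, if $h_n\to0$ and $\sqrt n|h_n|$ is bounded away from zero, then*

$$-2\,\frac{\log\mathrm{pl}_n(\hat\theta_n+h_n)-\log\mathrm{pl}_n(\hat\theta_n)}{nh_n^2}\xrightarrow P\tilde I_0.$$

*(iii) If $\alpha<d$, then $n^{\alpha/(d+\alpha)}(\hat\theta_n-\theta_0)$ tends in probability to a negative constant, and $\Lambda_n\xrightarrow P\infty$.*

**Proof.** We have $\bar\theta_n-\theta_0=\mathbb P_n\tilde\ell_0/\tilde I_0$, so (1.6) gives the statements on $\hat\theta_n$. For the others insert $\hat\theta_n$ and $\hat\theta_n+h_n$ in (1.5). ∎

Thus at a Cauchy mixing distribution on the line the graph of the profile likelihood gives no warning. Yet the limiting coverage of the likelihood-based interval is below its nominal level, and it tends to zero as the Cauchy scale increases.

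Section 2 reduces the problem to the size of a positive random measure. Section 3 proves the characterization. Section 4 proves (1.5)–(1.6) and gives two further examples.

We write $\Theta=[\theta_0/4,\theta_0+1]$, and $\|\nu\|$ for the total mass of a measure $\nu$. Positive constants $c,C$ may change from line to line. They may depend on the model and on fixed exponents, but not on $n$, on $\theta\in\Theta$, or on the cubes and scales under consideration. Suprema and infima over $\theta$ also range over all maximizing mixing distributions, and expectations of suprema are outer expectations.

## 2. LEAST FAVORABLE SUBMODELS

Let $f=\phi_{\theta_0}*\eta_0$. The score for $\theta$ is $\tilde\ell_0+\Delta f(X)/(2f(X))$, where $\Delta$ is the Laplacian. The nuisance scores are $E(h(Z)\mid X)$, for bounded centered $h$.

If $\eta_0$ dominates a multiple of Lebesgue measure on some cube, these scores are dense in the centered square-integrable functions of $X$. Indeed, if such a function $g$ is orthogonal to all of them, then the analytic function $\phi_{\theta_0}*g$ vanishes on the cube, so that $g=0$. In that case $\tilde\ell_0$ is the efficient score and $\bar\theta_n$ is efficient.

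For $t\le\theta$ define

$$\boldsymbol\eta_t(\theta,\eta)=\eta*N\big(0,(\theta-t)I\big).$$

Along this path the law of $X$ is constant. The score is $(S-rt)/(2t^2)$, whatever $(\theta,\eta)$, and has mean zero at $t=\theta_0$. So the no-bias condition of Murphy and Van der Vaart (2000) holds exactly, and their continuity and empirical process conditions hold trivially. The only defect is that the path stops at $t=\theta$ when $\eta$ is discrete. We now measure the effect of this defect.

For a finite sum $N$ of unit point masses, let

$$L_\theta(N)=\sup_\nu\Big\{\int\log(\phi_\theta*\nu)\,dN-\|\nu\|\Big\},$$

where $\nu$ ranges over the finite positive measures. A maximizer $\hat\nu$ exists, has mass $\|N\|$, and is supported in the convex hull of the points. Write

$$\hat F=\phi_\theta*\hat\nu,\qquad d\mu=dN/\hat F,\qquad \sigma=\mathrm{Leb}-\mu,\qquad u=\phi_\theta*\sigma=1-\phi_\theta*\mu.$$

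The first-order conditions (Lindsay, 1983) are

$$u\ge0\ \text{ everywhere},\qquad u=0\ \text{ on the support of }\hat\nu. \tag{2.1}$$

Define $dB_\theta=\frac12\Delta u\,d\hat\nu$. The support points minimize $u$, and $\Delta\phi_\theta\ge-(d/\theta)\phi_\theta$. Therefore

$$0\le B_\theta\le\frac d{2\theta}\,\hat\nu. \tag{2.2}$$

The function $L_\theta(N)$ is nonincreasing in $\theta$, while $L_\theta(N)+\frac12d\|N\|\log\theta$ is nondecreasing. Hence it is locally Lipschitz. Since $\partial_\theta\phi_\theta=\frac12\Delta\phi_\theta$, its derivative, where it exists, equals

$$\tfrac12\iint\Delta\phi_\theta(x-z)\,d\mu(x)\,d\hat\nu(z)=-\|B_\theta\|.$$

Unless stated otherwise, $N=\sum_i\delta_{X_i}$. Up to a constant,

$$\log\mathrm{pl}_n(\theta)=-\tfrac12nr(\log\theta+\bar\theta_n/\theta)+L_\theta(N).$$

Consequently, for $\tilde\theta_n\xrightarrow P\theta_0$,

$$\log\frac{\mathrm{pl}_n(\tilde\theta_n)}{\mathrm{pl}_n(\theta_0)}=(\tilde\theta_n-\theta_0)\,n\mathbb P_n\tilde\ell_0-\tfrac12n\big(\tilde I_0+o_P(1)\big)(\tilde\theta_n-\theta_0)^2-\int_{\theta_0}^{\tilde\theta_n}\|B_t\|\,dt. \tag{2.3}$$

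The log profile likelihood tends to $-\infty$ at $0$ and $\infty$, so $\hat\theta_n$ exists. The likelihood equation for $\theta$ at a joint maximizer reads

$$\bar\theta_n-\hat\theta_n=\frac{2\hat\theta_n^2}{nr}\,\|B_{\hat\theta_n}\|. \tag{2.4}$$

By (2.2), this gives $\bar\theta_n/2\le\hat\theta_n\le\bar\theta_n$. In particular $\hat\theta_n\in\Theta$ with probability tending to one.

It remains to determine the size of $B_\theta$. The first step is that $\hat\nu$ is controlled by nearby observations.

**Lemma 2.1.** *There are constants $C,\rho_0$ such that, for every $N$ and $\theta\in\Theta$, we have $\mu\le CN$, every unit cube has $\mu$-measure at most $C$, and*

$$\int h\,d\hat\nu\le2\int\sup_{|z-x|\le\rho_0}h(z)\,dN(x),\qquad h\ge0. \tag{2.5}$$

**Proof.** The first two claims follow from $\phi_\theta*\mu\le1$. By the second, we can choose $\rho_0$ so that $\int_{|x-z|>\rho_0}\phi_\theta(x-z)\,d\mu(x)\le\frac12$ for all $z$. Then (2.1) gives

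$$\int h\,d\hat\nu\le2\iint_{|x-z|\le\rho_0}h(z)\phi_\theta(x-z)\,d\hat\nu(z)\,d\mu(x).$$

Bound $h$ by its local supremum and use $\hat F\,d\mu=dN$. ∎

In particular, every derivative of $\phi_t*\sigma$ is bounded, uniformly in $N$ and in $t,\theta\in\Theta$.

## 3. MAIN RESULT

**Theorem 3.1.** *Let $\eta_0$ be spread. The following statements are equivalent:*

*(i) the expansion (1.1) holds;*

*(ii) $\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow N(0,\tilde I_0^{-1})$;*

*(iii) $\Lambda_n\rightsquigarrow\chi^2_1$;*

*(iv) $l^2p_{(l)}\to0$.*

*In that case $\sqrt n(\hat\theta_n-\bar\theta_n)\xrightarrow P0$. Furthermore, $\hat\theta_n-\theta_0=O_P(n^{-1/2})$ if and only if $l^2p_{(l)}$ is bounded. The necessity of the conditions on $p_{(l)}$ holds for every $\eta_0$, spread or not.*

The proof shows that $\|B_\theta\|$ behaves roughly like the number of occupied cubes. Each isolated observation contributes a fixed amount. A crowded cube contributes, on average, less than any power of its number of observations.

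We begin with the lower bound. Let $f^*(x)=\int e^{-|x-y|}f(y)\,dy$.

**Lemma 3.2.** *There are $c_0,c>0$, depending only on $d$ and $\Theta$, with the following property. Let $a_n=nP\big(nf^*(X)\le c_0/2\big)$. Along any subsequence on which $a_n\to\infty$,*

$$P\Big(\inf_{\theta\in\Theta}\|B_\theta\|\ge c\,a_n\Big)\to1.$$

*Moreover, $\limsup_l l\sqrt{p_{(l)}}\le C\limsup_n a_n/\sqrt n$.*

**Proof.** Call $X_i$ isolated if $\sum_{l\ne i}e^{-|X_l-X_i|}\le c_0$. Translate so that such a point is at $0$, and let $R=\log(1/c_0)$. In this paragraph and the next, $o(1)$ refers to $c_0\to0$ and is uniform in the data and in $\theta$.

No other observation lies within distance $R$. By Lemma 2.1, on the ball $\{|z|<R/2\}$ the function $1-u-\mu\{0\}\phi_\theta$ and its second derivatives are $o(1)$. Also $\mu\{0\}\phi_\theta(0)\le1$. Thus a support point $z$ in this ball satisfies $|z|=o(1)$ and $\Delta u(z)=d/\theta+o(1)$. Next, $\hat F(0)=1/\mu\{0\}\ge\phi_\theta(0)$, whereas (2.5) gives $\int_{|z|\ge R/2}\phi_\theta\,d\hat\nu\le Cc_0$. So the ball has $\hat\nu$-mass at least $1-o(1)$.

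Fix $c_0$ small enough that the ball has $B_\theta$-mass at least $d/(4\theta)$. The balls around distinct isolated points are disjoint. With $A=\{x:nf^*(x)\le c_0/2\}$, the number of isolated points is at least

$$\sum_i1_A(X_i)-c_0^{-1}\sum_{i\ne l}1_A(X_i)e^{-|X_i-X_l|}.$$

This has mean at least $a_n/2$. Since $nP(X\in A\cap Q_j)\le C$ for all $j$, both one-variable conditional expectations of the kernel $1_A(x)e^{-|x-y|}$ are at most $C/n$. The variance is therefore at most $Ca_n$, and Chebyshev's inequality gives the first assertion.

For the second, let $a>\limsup a_n/\sqrt n$ be finite. Then $P(f^*(X)\le t)\le Ca\sqrt t$ for small $t$. Call $j$ a peak if $p_i\le p_je^{|i-j|/2}$ for all $i$. At a peak, $f^*\le Cp_j$ on $Q_j$, while always $P(X\in Q_j)\ge cp_j$. So for small $t$ there are at most $Cat^{-1/2}$ peaks with $t<p_j\le2t$.

For any $j$, an index $i$ that maximizes $p_ie^{-|i-j|/2}$ is a peak, by the triangle inequality. If $p_j>t$, then $|i-j|\le2\log(p_i/t)$. Hence

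$$\#\{j:p_j>t\}\le Ca\sum_{k\ge0}(2^kt)^{-1/2}(1+k)^d+O\big(\log^d(1/t)\big).$$

The right side is $(Ca+o(1))t^{-1/2}$, which proves the assertion. ∎

The upper bound takes three lemmas. The first is a standard form of propagation of smallness for analytic functions.

**Lemma 3.3.** *Let $v=\phi_t*\sigma$, with $t,\theta\in\Theta$. For every multi-index $a$ and every $k$ there is a constant $C$ such that, for all $j$ and $h\ge1$,*

$$\sup_{Q_j}|\partial^av|\le C\Big(h\int_{D_j}|v|\,dx+h^{-k}\Big).$$

**Proof.** The function $v$ is entire, with $|v(x+iy)|\le Ce^{|y|^2/(2t)}$. Let $P_l$ be its Taylor polynomial of degree $l$ at $j$. For every $R>1$, Cauchy's estimates give $|v-P_l|+|\partial^a(v-P_l)|\le C_RR^{-l}$ on $Q_j\cup D_j$.

Expansion in Legendre polynomials on $D_j$ gives $\sup_{Q_j}|\partial^aP_l|\le A^{l+1}\int_{D_j}|P_l|$, for a constant $A>1$ depending on $a,d,\rho$. Thus $\sup_{Q_j}|\partial^av|\le C_R'A^l\big(\int_{D_j}|v|+R^{-l}\big)$. Take $R=A^{k+1}$ and $l$ with $A^l\le h<A^{l+1}$. ∎

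For the other two lemmas put

$$\nu_0=n\eta_0,\quad\lambda_j=np_j,\quad F_0=nf,\quad G=\hat F-F_0,\quad M_j=\int e^{-|x-j|}\,d(N+\nu_0)(x).$$

By (2.5), $\int e^{-|z-j|}\,d\hat\nu\le CM_j$, and so $\hat F+F_0\le CM_j$ on $Q_j$.

The next lemma concerns a single cube. Division by $\hat F+F_0$ is the usual device for convex models (Van de Geer, 1996). Bounds on derivatives of normal mixtures by a Hellinger-type distance go back to Jiang and Zhang (2009). A related splitting of the first-order conditions is used by Han, Shen and Wu (2026).

**Lemma 3.4.** *Fix an integer $k\ge1$. For $s\ge3$ let*

$$\tau_j=s^{-k}M_j,\qquad H_j=\int_{Q_j}\frac{G^2}{\hat F+F_0+\tau_j}\,dx.$$

*There are an integer $l=l(k,d)$ and random variables $W_j\ge0$, free of $\theta$ and with $EW_j\le Cs^{1/2}$, such that, for all $\theta\in\Theta$,*

$$\int_{Q_j}G\,d\sigma\ge\tfrac12H_j-C(W_j+\tau_j), \tag{3.1}$$

$$\Big|\int_{Q_j}\chi\,\partial^aG\,d\sigma\Big|\le Cs^{1/2}(H_j+W_j+\tau_j). \tag{3.2}$$

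*Here $|a|\le k+1$, and $\chi$ is any function whose derivatives of orders $0,\ldots,l$ are bounded by $1$ on $Q_j$.*

**Proof.** Drop the index $j$, and put $T=\hat F+F_0+\tau$ and $d\xi=dN-F_0\,dx$. From $\hat F\,d\mu=dN$ we get $T\,d\sigma=G\,(dx+d\mu)-2\,d\xi+\tau\,d\sigma$. Hence, for any function $V$,

$$\int_QV\,d\sigma=\int_Q\frac{VG}T(dx+d\mu)-2\int_Q\frac VT\,d\xi+\tau\int_Q\frac VT\,d\sigma. \tag{3.3}$$

Splitting at $|y|=\log s$ shows that $|\partial^b\phi_t(y)|\le C(\log s)^{|b|}\phi_t(y)+Cs^{-k}e^{-|y|}$ for each multi-index $b$. Thus

$$|\partial^b\hat F|+|\partial^bF_0|\le C(\log s)^{|b|}\,T\quad\text{on }Q. \tag{3.4}$$

Let $\epsilon=1/(4k+4+2d)$, $J=\lceil s^\epsilon\rceil$ and $l=(k+1)/\epsilon$. Partition $Q$ into $J^d$ equal cubes, and consider the piecewise polynomials of degree less than $l$. Let $W=\sum_e(\int_Qe\,d\xi)^2$, where $e$ runs through a basis of this space that is orthonormal in $L_2(Q,F_0\,dx)$. Each term has mean at most $1$, so $EW\le CJ^d\le Cs^{1/2}$.

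Take $V=\chi\,\partial^aG$. By (3.4), the derivatives of $V/T$ up to order $l$ are bounded by $C(\log s)^C$. So $V/T$ is uniformly within $Cs^{-k}$ of a piecewise polynomial. Since $|\xi|(Q)\le CM$ and $F_0\le T$, the Cauchy–Schwarz inequality yields

$$\Big|\int_Q\frac VT\,d\xi\Big|\le\Big(W\int_Q\frac{V^2}T\,dx\Big)^{1/2}+C(W+\tau). \tag{3.5}$$

For $V=G$, the first term on the right of (3.3) is at least $H$ and the last is $O(\tau)$. With (3.5) this proves (3.1).

On each small cube $I$, the function $T$ varies by a bounded factor, because $|\nabla\log T|\le C\log s\le CJ$. Taylor's formula and the equivalence of norms on polynomials give

$$\sup_I|\partial^aG|\le CJ^{|a|}\Big(J^{d/2}\|G\|_{L_2(I)}+J^{-l}\max_{|b|=l}\sup_I|\partial^bG|\Big).$$

Using (3.4) and $T\le CM$, we conclude that

$$\sup_Q\frac{|\partial^aG|^2}T\le CJ^{2|a|+d}(H+\tau)\le Cs^{1/2}(H+\tau).$$

Insert this and (3.5) in (3.3), and recall that $\mu(Q)\le C$. The last term of (3.3) is at most $C\tau(\log s)^{k+1}$ in absolute value. This proves (3.2). ∎

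The last lemma combines the cubes in a window of width $s$. It allows $\theta>\theta_0$, where the true law of $X$ need not belong to the model.

**Lemma 3.5.** *Let $\eta_0$ be spread. For every $k$ there is a constant $C$ such that, for all $n$, $y\in\mathbb Z^d$ and $s\ge1$,*

$$E\sup_{\theta\in\Theta,\ \theta\le\theta_0+1/s}B_\theta(Q_y)\le Cs^{d+1}+Cs^{-k}\sum_i\lambda_ie^{-|i-y|/s}. \tag{3.6}$$

**Proof.** By (2.2) and (2.5) we always have

$$E\sup_{\theta\in\Theta}B_\theta(Q_y)\le C\sum_i\lambda_ie^{-|i-y|}. \tag{3.7}$$

So we may assume that $s$ exceeds a large constant. Let $w(x)=\exp\big(-(1+|x-y|^2/s^2)^{1/2}\big)$ and $w_j=w(j)$. Then $|\partial^aw|\le Cs^{-|a|}w$ and $w(z)\le e^{|x-z|/s}w(x)$.

Put $u_0=\phi_{\theta_0}*\sigma$ and $v=\phi_{\theta\vee\theta_0}*\sigma$. By (2.1), $v\ge0$. Define $V_j=\int_{D_j}v\,dx$ and

$$H=\sum_jw_jH_j,\qquad U=\sum_jw_j\lambda_jV_j,\qquad\Xi=\sum_jw_j(W_j+\tau_j).$$

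These sums are almost surely finite. The cubes $D_j$ have bounded overlap, so (1.2) gives $\int wv\,d\nu_0\ge cU$.

With $\delta=(\theta-\theta_0)^+\le1/s$, the heat equation gives $u_0=\sum_{i<k}(-\delta/2)^i\Delta^iv/i!+O(s^{-k})$, and likewise for derivatives. Apply Lemma 3.3 with $h=s^{1/2}$ and exponent $2k$. On $Q_j$, for $|a|\le2k$, we obtain

$$|\partial^au_0|\le C(s^{1/2}V_j+s^{-k}),\qquad|u_0-v|\le C(s^{-1/2}V_j+s^{-k}). \tag{3.8}$$

Let $\mathcal L$ be the identity or $\Delta$. Expand $w(z)$ around $x$, with a remainder of order $k$. A polynomial times $\phi_\theta$ is a linear combination of derivatives of $\phi_\theta$. Therefore

$$w(z)\,\mathcal L\phi_\theta(x-z)=\mathcal D\phi_\theta(\cdot-z)(x)+O\big(s^{-k}w(x)e^{-|x-z|}\big),$$

where $\mathcal D=w\mathcal L+\sum_{|a|\le k+1}c_a\partial^a$ and $|\partial^bc_a|\le Cs^{-1-|b|}w$. Integration with respect to $d\hat\nu(z)\,d\sigma(x)$ gives

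$$\int w\,\mathcal Lu\,d\hat\nu=\int\mathcal DG\,d\sigma+\int\mathcal DF_0\,d\sigma+O(\Xi). \tag{3.9}$$

In the term involving $F_0$, write $F_0(x)=\int\phi_{\theta_0}(x-z)\,d\nu_0(z)$ and expand the coefficients $w(x)$ and $c_a(x)$ around $z$. By the same argument, this term equals

$$\int w\,\mathcal Lu_0\,d\nu_0+O\Big(s^{-1}\sum_{|a|\le2k}\int w|\partial^au_0|\,d\nu_0+\Xi\Big).$$

First let $\mathcal L$ be the identity. The left side of (3.9) vanishes by (2.1). By (3.8), the term involving $F_0$ is at least $cU-Cs^{-1/2}U-C\Xi$.

In the term involving $G$, write $w=w_j+(w-w_j)$ on $Q_j$. Apply (3.1) to the constant part. Apply (3.2) to the remaining coefficients, whose derivatives of all orders are $O(w_j/s)$. This bounds the term below by $\frac12H-Cs^{-1/2}H-C\Xi$. For large $s$ it follows that

$$H+U\le C\,\Xi.$$

Now let $\mathcal L=\Delta$. By (3.2), (3.8) and (3.9),

$$c\,B_\theta(Q_y)\le\int w\,\Delta u\,d\hat\nu\le Cs^{1/2}(H+U+\Xi)\le Cs^{1/2}\,\Xi.$$

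The variable $\Xi$ does not depend on $\theta$. Since $EM_j\le C\sum_i\lambda_ie^{-|i-j|}$, its mean is at most $Cs^{d+1/2}+Cs^{-k}\sum_i\lambda_ie^{-|i-y|/s}$. As $k$ is arbitrary, (3.6) follows. ∎

**Proof of Theorem 3.1.** For $0<\gamma<1$ let $K_n=\sum_j\min(\lambda_j,\lambda_j^\gamma)$. We first show that, for every $k$ and all $0<\delta\le1$,

$$E\sup_{\theta\in\Theta,\ \theta\le\theta_0+\delta}\|B_\theta\|\le C(K_n+n\delta^k). \tag{3.10}$$

Let $q=(2d+1)/\gamma$ and $s_j=\max_i(\lambda_i^{1/q}-|i-j|)$, so that $\lambda_i\le(s_j+|i-j|)^q$. If $s_j<1$, then $\lambda_i\le(\lambda_i\wedge1)(1+|i-j|)^q$. By (3.7), these cubes together contribute at most $C\sum_i(\lambda_i\wedge1)$.

If $s_j\ge1$, apply (3.6) with $s=s_j\wedge\delta^{-1}$ and an exponent larger than both $q$ and $k+d$. When $s=s_j$, the second term in (3.6) is $O(s_j^d)$. The second terms with $s=\delta^{-1}$ sum to $O(n\delta^k)$. Finally,

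$$\sum_{j:s_j\ge1}s_j^{d+1}\le C\sum_{i:\lambda_i\ge1}\lambda_i^{(2d+1)/q}\le CK_n.$$

This proves (3.10). Applying it with $k=2$ on dyadic ranges of $|\theta-\theta_0|$ gives, for $0<h\le\delta\le1$,

$$E\sup_{\theta\in\Theta,\ |\theta-\theta_0|\le\delta}\frac{\|B_\theta\|}{n(h+|\theta-\theta_0|)}\le C\Big(\frac{K_n}{nh}+\delta\Big). \tag{3.11}$$

Also, $\hat\theta_n\le\bar\theta_n\le\theta_0+n^{-1/3}$ with probability tending to one. Hence (2.4) and (3.10) give

$$\bar\theta_n-\hat\theta_n=O_P\big((K_n+1)/n\big). \tag{3.12}$$

Take $\gamma=1/4$. If $p_{(l)}\le a\,l^{-2}$ for $l\ge l_0$, then $K_n\le l_0n^{1/4}+C\sqrt{an}$. Thus bounded $l^2p_{(l)}$ implies $\sqrt n$-consistency.

Under (iv) we have $K_n=o(\sqrt n)$. Then (3.12) gives (ii) and the equivalence with $\bar\theta_n$. Use (3.11) with $h=n^{-1/2}$ and $\delta=\delta_n\to0$ so slowly that $P(|\tilde\theta_n-\theta_0|\le\delta_n)\to1$. Together with (2.3), this gives (i). Inserting $\hat\theta_n$ in (1.1) gives (iii).

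Conversely, suppose that (iv) fails. By Lemma 3.2 there is a subsequence along which $\inf_\Theta\|B_\theta\|\ge c\sqrt n$ with probability tending to one. By (2.3), statement (i) fails at $\tilde\theta_n=\theta_0-n^{-1/2}$. By (2.4), statement (ii) fails.

For $x>0$, evaluate (2.3) at $\theta_0-x(n\tilde I_0)^{-1/2}$. Along the subsequence,

$$\Lambda_n\ge2x(\zeta_n+c')-x^2+o_P(1),$$

where $\zeta_n\rightsquigarrow N(0,1)$ and $c'>0$. The lower limit of $P(\Lambda_n>x^2)$ along it is thus at least $P(N(0,1)>x-c')$. For large $x$ this exceeds $P(\chi_1^2>x^2)$, so (iii) fails.

If $l^2p_{(l)}$ is unbounded, then $a_n/\sqrt n\to\infty$ along a subsequence, and (2.4) excludes $\sqrt n$-consistency. None of these converse arguments uses (1.2). ∎

## 4. EXAMPLES

The first example gives the exact size of the extra linear term. The second shows that no rate of convergence holds in general. The third shows that (1.2) cannot be omitted.

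### 4.1. Power Tails

Far out in the tail, the group means look like a homogeneous Poisson process. Let $\Pi_\lambda$ be such a process with intensity $\lambda$, and put

$$\Phi_b(\theta,\lambda)=b^{-d}\,E\,L_\theta\big(\Pi_\lambda|_{[0,b)^d}\big),\qquad\psi(\lambda)=\lim_{b\to\infty}\Phi_b(1,\lambda)-\lambda\log\lambda+\lambda.$$

Thus $\psi(\lambda)$ is the gain in log likelihood per unit volume from fitting a normal mixture to pure noise. With $\omega_d$ the volume of the unit ball, define

$$\kappa=\tfrac12\,d\,\omega_d\,\beta(1-\beta)\int_0^\infty\psi(\lambda)\lambda^{-1-\beta}\,d\lambda. \tag{4.1}$$

**Theorem 4.1.** *The limit defining $\psi$ exists, and $0<\kappa<\infty$ for every $\alpha>0$. Under (1.4), the expansions (1.5) and (1.6) hold.*

We use the block method for subadditive Euclidean functionals (Steele, 1981). To pass from values to derivatives, we use a sandwich like that of Murphy and Van der Vaart (2000). For a half-open cube $Q$, and $\hat\nu$ the maximizer at $\theta$, put

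$$\ell_Q(t)=\int_Q\big(\log(\phi_t*\hat\nu)-1\big)\,dN,\qquad e(Q)=\iint e^{-\mathrm{dist}(x,\partial Q)-|x-x'|}\,dN(x)\,dN(x').$$

**Lemma 4.2.** *For every $N$ and $Q$, and all $\theta,t\in\Theta$,*

$$L_\theta(N|_Q)\le\ell_Q(\theta),\qquad\ell_Q(t)\le L_t(N|_Q)+Ce(Q),\qquad|\ell_Q'(\theta)+B_\theta(Q)|\le Ce(Q),$$

$$\ell_Q(t)-\ell_Q(\theta)\ge\frac\theta t(t-\theta)\,\ell_Q'(\theta)-C(t-\theta)^2N(Q).$$

*The same holds with any compact subinterval of $(0,\infty)$ in place of $\Theta$.*

**Proof.** For any $\nu$, (2.1) gives

$$\int_Q\log\frac{\phi_\theta*\nu}{\hat F}\,dN\le\int_Q\phi_\theta*\nu\,d\mu-N(Q)\le\|\nu\|-N(Q).$$

This is the first inequality.

By (2.5), the integral of $e^{-2|x-z|}\,dN(x)\,d\hat\nu(z)$ over pairs on opposite sides of $\partial Q$ is at most $Ce(Q)$. Since $\mu\le CN$, replacing the restriction $x\in Q$ by $z\in Q$ changes the integral of $\phi_\theta(x-z)$ or $\Delta\phi_\theta(x-z)$ with respect to $d\mu\,d\hat\nu$ by at most $Ce(Q)$. This gives $|\hat\nu(Q)-N(Q)|\le Ce(Q)$, and also the third inequality.

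For the second, add to $\hat\nu|_Q$ the mass $\phi_t*(\hat\nu|_{Q^c})(x)/\phi_t(0)$ at each point $x$ of $N|_Q$. At these points the resulting mixture is at least $\phi_t*\hat\nu$, and its total mass is at most $N(Q)+Ce(Q)$.

Finally, apply Jensen's inequality under the probability measure $\phi_\theta(x-z)\,d\hat\nu(z)/\hat F(x)$. This gives

$$\log\frac{\phi_t*\hat\nu(x)}{\hat F(x)}\ge\frac\theta t(t-\theta)\frac{\Delta\hat F(x)}{2\hat F(x)}+\frac d2\Big(\log\frac\theta t+1-\frac\theta t\Big).$$

Summation over the points in $Q$ proves the last inequality. ∎

**Proof of Theorem 4.1.** *The Poisson limit.* The function $L_\theta(N)$ is continuous in $\theta$ and in the points, and $|L_\theta(N)|\le C\|N\|^2$. Hence $\Phi_b(\theta,\lambda)$ is jointly continuous in its three arguments.

Divide a cube of side $ib$, with $i$ an integer and $b\ge1$, into cubes $Q$ of side $b$. For the Poisson process restricted to the large cube, $\sum_Q\ell_Q(\theta)=L_\theta(N)$ and $Ee(Q)\le C\lambda(1+\lambda)b^{d-1}$. By Lemma 4.2,

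$$0\le\Phi_{ib}-\Phi_b\le C\lambda(1+\lambda)/b.$$

Compare commensurable sides with a common multiple, and use continuity in $b$. It follows that $\Phi_b$ converges locally uniformly to a continuous function $\Phi$. Rescaling space gives

$$\Phi(\theta,\lambda)=\theta^{-d/2}\psi(\theta^{d/2}\lambda)+\lambda\log\lambda-\lambda. \tag{4.2}$$

We need three properties of $\psi$. First, $\psi\ge0$, as is seen by taking $\nu=\lambda\,\mathrm{Leb}$ on a slightly enlarged cube. Second, $\psi(\lambda)=\lambda\log(1/\lambda)+O(\lambda)$ as $\lambda\to0$, since both $\Phi_1$ and $\Phi-\Phi_1$ are $O(\lambda)$.

Third, $\psi(\lambda)=o(\lambda)$ as $\lambda\to\infty$. To see this, partition space into cubes $I$ of side $h\le1$, and put $F=(1+Ch)N(I)h^{-d}$ on $I$. For large $C$, a Riemann sum shows that $\phi_1*(N/F)\le1$. As in the first step of Lemma 4.2, this implies $L_1(N)\le\int(\log F-1)\,dN$. A Poisson variable $P$ satisfies $E[P\log(P/EP)]\le\mathrm{var}(P)/EP=1$. Therefore $\psi(\lambda)\le Ch\lambda+h^{-d}$ for every such $h$.

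*Reduction to an annulus.* Condition (1.4) implies that $\eta_0$ is spread and that $|x|^{d+\alpha}f(x)\to c_\infty$. Let $R_n=(c_\infty n)^{1/(d+\alpha)}$, and put

$$\zeta=\min\Big(\frac1{2d+2},\frac{1-\beta}2\Big),\qquad\Theta_n=\{\theta:|\theta-\theta_0|\le n^{-\zeta}\}.$$

For $x_j=R_n/(1+|j|)\ge1$ we have $\lambda_i\le Cx_j^{d+\alpha}(1+|i-j|)^{d+\alpha}$. For large $n$, Lemma 3.5 with $s=x_j^\zeta$ and large $k$ gives $E\sup_{\Theta_n}B_\theta(Q_j)\le Cx_j^{1/2}$.

Thus the ball of radius $\epsilon R_n$ contributes at most $C\epsilon^{d-1/2}R_n^d$. By (2.5), the exterior of the ball of radius $R_n/\epsilon$ contributes at most $C\epsilon^\alpha R_n^d$. With $A_x=\{y:1/x<|y|^{-d-\alpha}<x\}$, it follows that

$$\lim_{x\to\infty}\limsup_{n\to\infty}R_n^{-d}\,E\sup_{\theta\in\Theta_n}B_\theta(\mathbb R^d\setminus R_nA_x)=0. \tag{4.3}$$

*The annulus.* Fix $A=A_x$, and consider the cubes $Q$ of a grid of side $b$ that lie in $R_nA$. By (2.5), the uncovered part of $R_nA$ has $B_\theta$-mass $o_P(R_n^d)$, uniformly in $\theta$. For large $n$, $E\sum_Qe(Q)\le C_AR_n^d/b$.

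Uniformly over these cubes, the restrictions of $N$ to two of them are within $o(1)$ in total variation of independent homogeneous Poisson processes. The intensity near $R_ny$ is $|y|^{-d-\alpha}$, and the counts have bounded moments. Computing the mean and the variance, we find

$$R_n^{-d}\sum_QL_t(N|_Q)\xrightarrow P\int_A\Phi_b(t,|y|^{-d-\alpha})\,dy.$$

The convergence is uniform in $t\in\Theta$, because both sides are monotone in $t$ and the limit is continuous.

Let $\Psi(t)=\int_A\Phi(t,|y|^{-d-\alpha})\,dy$. Sum the inequalities of Lemma 4.2 over $Q$, and let $n\to\infty$ and then $b\to\infty$. For fixed $t\in\Theta$, uniformly in $\theta\in\Theta_n$, we obtain

$$\frac{\theta_0}t(t-\theta_0)\,\frac{B_\theta(R_nA)}{R_n^d}\ge\Psi(\theta_0)-\Psi(t)-C_A(t-\theta_0)^2-o_P(1). \tag{4.4}$$

Put $J(x)=\int_0^x\psi(\lambda)\lambda^{-1-\beta}\,d\lambda$. By (4.2) and polar coordinates, up to an additive constant,

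$$\Psi(t)=\omega_d\,\beta\,t^{-\alpha\beta/2}\big[J(t^{d/2}x)-J(t^{d/2}/x)\big].$$

This is continuously differentiable. Letting $t$ approach $\theta_0$ from both sides in (4.4) shows that $B_\theta(R_nA)/R_n^d$ converges in probability, uniformly on $\Theta_n$, to

$$-\Psi'(\theta_0)=\tfrac12\,d\,\omega_d\,\beta\,\theta_0^{-1-\alpha\beta/2}\big[k(\theta_0^{d/2}x)-k(\theta_0^{d/2}/x)\big],$$

where $k(x)=(1-\beta)J(x)-xJ'(x)$.

*The constant.* By (4.3), the last display has a finite limit as $x\to\infty$. Since $k(0+)=0$, the limit $k(\infty)$ exists and is finite. Now $x^{\beta-1}J(x)\to0$, because $\psi(\lambda)=o(\lambda)$, and the derivative of this function is $-x^{\beta-2}k(x)$. L'Hôpital's rule gives $k(\infty)=(1-\beta)J(\infty)$.

Hence $\kappa<\infty$. The first two properties of $\psi$ give $\kappa>0$. We have proved that

$$\sup_{\theta\in\Theta_n}\big|\,\|B_\theta\|/\kappa_n-1\big|\xrightarrow P0. \tag{4.5}$$

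For $\gamma<\beta$ we have $K_n=O(n^\beta)=o(n^{1-\zeta})$. By (3.12), $\hat\theta_n\in\Theta_n$ with probability tending to one, so (2.4) and (4.5) give (1.6).

Finally, (3.11) with $h=n^{-\zeta}$ shows that $\|B_t\|+\kappa_n=o_P(n|t-\theta_0|)$, uniformly in $n^{-\zeta}\le|t-\theta_0|\le\delta_n$, for any $\delta_n\to0$. Inserting this and (4.5) in (2.3) gives (1.5). ∎

### 4.2. Arbitrarily Slow Convergence

Given any positive sequence $\epsilon_n\to0$, there is a scale mixture $\eta_0$ of centered normal distributions such that

$$(\theta_0-\hat\theta_n)/\epsilon_n\xrightarrow P\infty.$$

For every such mixture, $f^*$ is radially nonincreasing and has integral $\int e^{-|x|}\,dx$. Therefore $f^*(x)\le C|x|^{-d}$, and $a_n\ge nP(|X|\ge C'n^{1/d})$, with constants that do not depend on the mixture.

Choose the law of the scale with a tail so heavy that the last probability eventually exceeds $\max(\sqrt{\epsilon_n},n^{-1/4})$. The claim then follows from Lemma 3.2 and (2.4). The estimator $\bar\theta_n$ remains efficient.

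### 4.3. Separated Atoms

Let $d=1$. Let $\eta_0$ give mass $\frac12$ to the uniform distribution on $[0,1]$, and masses $\pi_j\propto(j\log j)^{-2}$ to the points $j^2$, $j\ge2$. Then (1.3) holds and $\tilde\ell_0$ is the efficient score, but $\eta_0$ is not spread. We show that, with probability tending to one,

$$\sqrt n\,|\hat\theta_n-\theta_0|\ge c\log\log n. \tag{4.6}$$

For $\log n\le j\le n^{1/3}$ let $I_j=[j^2-j/2,\,j^2+j/2)$. With probability tending to one, $|X_i-Z_i|\le\frac14\log n$ for all $i$. Then no observation is closer than $\frac14\log n$ to an endpoint of these intervals, and $X_i\in I_j$ exactly when $Z_i=j^2$.

At a support point $z$ of $\hat\nu$, the equations $u(z)=u'(z)=0$ say that $\phi_\theta(x-z)\,d\mu(x)$ is a probability measure with mean $z$. Its variance is at most its second moment about $j^2$. Hence

$$2\theta^2B_\theta(I_j)\ge\iint_{z\in I_j}\big(\theta-(x-j^2)^2\big)\phi_\theta(x-z)\,d\mu(x)\,d\hat\nu(z).$$

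Replacing the restriction $z\in I_j$ by $x\in I_j$ changes the integral by at most $n^Ce^{-c(\log n)^2}$. Since $B_\theta(I_j)\ge0$, we obtain, uniformly on $\Theta$,

$$2\theta^2\|B_\theta\|\ge\sum_{\log n\le j\le n^{1/3}}\Big(\sum_{i:Z_i=j^2}\big(\theta_0-(X_i-Z_i)^2\big)\Big)^+-n|\theta-\theta_0|-o(1).$$

Given the $Z_i$, the terms of the outer sum are independent, with total variance $O(n)$. With probability tending to one, every atom involved is sampled at least $n\pi_j/2$ times. The conditional mean of the sum is then at least $c\sum_j\sqrt{n\pi_j}\ge c'\sqrt n\log\log n$.

On the other hand, (2.4) bounds the left side at $\theta=\hat\theta_n$ by $nr|\hat\theta_n-\theta_0|+O_P(\sqrt n)$. This proves (4.6).

## 5. DISCUSSION

The results show how far the theorem of Murphy and Van der Vaart can be improved in this model. Their two-sided submodel cannot be replaced by a one-sided one, even when the no-bias condition holds exactly and the scores form a one-parameter family. When (1.3) fails, no submodel satisfying their conditions exists, since their conclusion is false. When $\eta_0$ is spread and (1.3) holds, the expansion is valid, and its proof requires no such submodel.

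The boundary is not the familiar one from empirical process theory. On the line, the bounded Lipschitz functions of norm at most one form a Donsker class exactly when $\sum_j\sqrt{p_j}<\infty$ (Giné and Zinn, 1986). This is strictly stronger than (1.3).

Condition (1.3) says instead that the expected number of cubes occupied by the $Z_i$ is $o(\sqrt n)$. It resembles the critical dimension for finite-dimensional nuisance parameters studied by Andresen and Spokoiny (2014), with the dimension now set by the data. In this sense the Kiefer–Wolfowitz estimator retains about one incidental parameter for each occupied cube.

For mixing distributions that are not spread, we have proved only that (1.3) is necessary. Section 4.3 shows that it is not sufficient, and we do not have a characterization for that case. We have also not evaluated $\kappa$ numerically, or treated kernels other than the normal.
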